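# Linear Convergence of SOD-MPC via a Symmetric Matrix: A Short Proof for Smooth, Strongly Convex Problems without Local Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the linear convergence theorem of Shorinwa and Schwager for their distributed model predictive control method, SOD-MPC. The hypotheses are theirs: strongly convex objectives with Lipschitz gradients, feasible affine coupling constraints of any rank, and no local constraints once the states are eliminated. When the sign of the dual error is reversed, each iteration multiplies the error by a symmetric matrix. One least-squares formula shows that this matrix is a contraction and is monotone in the curvature of the objective. The proof needs no descent inequality, error bound, conjugate function, or auxiliary parameter. It also gives the exact worst-case one-step contraction factor in the original norm, over all admissible objectives and initial control inputs. As a supplement, we bound this factor in closed form and correct the rate constant printed in the original analysis.**

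***Index Terms*— distributed model predictive control, alternating direction method of multipliers, linear convergence, saddle-point iterations.**

## I. Introduction

Networks of vehicles, buildings, and power systems that use distributed model predictive control solve a coupled optimization problem in every sampling interval. Each iteration of the solver costs a round of communication, so its convergence rate limits how often the control inputs can be updated. Shorinwa and Schwager [1] proposed SOD-MPC, a form of the alternating direction method of multipliers (ADMM) in which neighbors exchange only their contributions to shared constraints. Their main theorem [1, Thm. 3] states that the control inputs converge R-linearly when the objectives are smooth and strongly convex, the coupling is affine, and there are no local constraints.

The proof in [1] follows the established pattern for ADMM. It derives a descent inequality for a weighted error, bounds that error by the terms in the descent inequality, and balances the two estimates with a free parameter.

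We replace these estimates with one identity. The iteration matrix of SOD-MPC is not symmetric, but it becomes symmetric if the dual error enters with the opposite sign, and this change preserves the norm. The norm of a symmetric matrix can be read from its quadratic form. Here that form is given by the value of a least-squares problem, and the required bounds follow by inspection.

### Contributions

Under the hypotheses above, we obtain the following results.

- We prove [1, Thm. 3] from elementary linear algebra and the mean value theorem. The proof covers every penalty parameter and every coupling graph, and it halves the constant in the bound on the control inputs.
- We show that the contraction factor produced by the proof is the best possible one-step factor in the norm of [1], when the objectives and the initial control inputs are allowed to vary.
- We give a closed-form bound on this factor that is at least as strong as the rate of [1], once one singular value in that rate is corrected. An example shows that the correction is necessary.

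The first result does not depend on the other two.

## II. Related Works

Descent methods combine a descent inequality with an error bound. Shi et al. [2], extending the analysis of Deng and Yin [3], proved linear convergence of decentralized consensus ADMM in this way, and the argument in [1] is parallel to theirs. Makhdoumi and Ozdaglar [4] obtained a rate governed by the square root of the condition number. The same two ingredients appear abstractly in Rockafellar's analysis of the proximal point method [5], and in recent concise treatments based on inverse Lipschitz continuity [6] or metric subregularity [7]. In the abstract versions, the error bound must still be established for the problem at hand.

Splitting methods identify ADMM with Douglas–Rachford splitting on the dual problem. Giselsson and Boyd [8] obtained tight rates by showing that one reflected proximal map is a contraction. They require a constraint matrix of full row rank, which already fails for consensus constraints when an agent has two neighbors. Ma et al. [9] pursue the dual route for consensus problems, through regularity of the conjugate function.

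Matrix methods study the iteration matrix directly. Iutzeler et al. [10] characterized the asymptotic rate of distributed ADMM. The closest of these works to ours is that of Erseghe [11], who bounds the derivative of each reflected proximal map between two symmetric matrices without a rank assumption. Up to scaling and a shift, his bounds are the two extreme matrices used below. His global contraction parameter is the value of a non-convex problem, which maximizes the norm of a generally non-symmetric matrix.

Both of our devices have earlier sources. Symmetrizing a saddle-point iteration with block-diagonal matrices, including a sign change, is the technique of Bramble, Pasciak, and Vassilev [12] and of Zulehner [13] for inexact Uzawa methods on linear systems. Writing a difference of gradients with a symmetric mean-value matrix is classical, and is used for primal-dual dynamics in [14] and for decentralized gradient descent in [15]. Our contribution is to combine the two for ADMM. The whole iteration then becomes monotone in the mean-value matrix, which reduces the nonlinear theorem to two fixed symmetric matrices. We are not aware of an earlier proof of this kind.

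Section III fixes notation, and Section IV recalls the problem and the algorithm. The complete proof consists of Section V-A and Appendices A and B. Section V-B contains the supplementary results, and Section VI concludes.

## III. Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_W^2=x^{\mathsf T}Wx$. For symmetric matrices, $\preceq$ denotes the positive semi-definite order. The range of a matrix $A$ is $\operatorname{ran}A$. Its largest singular value is $\sigma_{\max}(A)$, and its smallest non-zero singular value is $\sigma_{\min}(A)$.

**Definition 1** (Smooth, Strongly Convex Function)**.** *For $0<m_f\le L_f$, the class $\mathcal F(m_f,L_f)$ consists of the differentiable functions $f:\mathbb R^n\to\mathbb R$ such that, for all $x,y$,*

$$
(\nabla f(x)-\nabla f(y))^{\mathsf T}(x-y)\ge m_f\|x-y\|^2,\qquad
\|\nabla f(x)-\nabla f(y)\|\le L_f\|x-y\|. \tag{1}
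$$

The first inequality is [1, eq. (76)]. It also follows, with the same $m_f$, from [1, Def. 3].

**Definition 2** (Linear Convergence)**.** *A sequence $\{x^k\}$ converges to $x^\star$ Q-linearly in a given norm if its distance to $x^\star$ is multiplied by at most a fixed $\theta<1$ at each step. It converges R-linearly if this distance is at most $C\theta^k$ for some $C$ and some $\theta<1$.*

If a symmetric matrix $S$ maps a non-zero subspace $\mathcal X$ into itself, we write $\|S\|_{\mathcal X}$ for the operator norm of its restriction. By the spectral theorem,

$$
\|S\|_{\mathcal X}=\max\{\,|s^{\mathsf T}Ss| : s\in\mathcal X,\ \|s\|=1\,\}. \tag{2}
$$

## IV. Problem Formulation

### Coupling Graph

There are $N$ agents, and agent $i$ has control inputs $u_i$ and neighbor set $\mathcal N_i$. The edge set $\mathcal E$ lists each pair of coupled agents in both orders, and all constraints between the same two agents are stacked into one. Agent $i$ contributes an affine function $\varphi_{ij}(u_i)$ to its constraint with agent $j$. This function is written $\Phi^i_{ij}$ in [1]. With the states eliminated through the dynamics, the problem of [1, Thm. 3] is

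$$
\begin{aligned}
\underset{\boldsymbol u}{\text{minimize}}\quad & \mathbb F(\boldsymbol u)=\sum_{i=1}^N\mathbb F_i(u_i)\\
\text{subject to}\quad & \varphi_{ij}(u_i)=\varphi_{ji}(u_j)\qquad\forall (i,j)\in\mathcal E .
\end{aligned} \tag{3}
$$

**Assumption 1.** *Problem (3) is feasible, and $\mathbb F\in\mathcal F(m_f,L_f)$.*

The second condition holds whenever each $\mathbb F_i$ is strongly convex with a Lipschitz gradient. As in [1], define $\mathcal J,\bar{\mathcal J},\eta,\bar\eta$ by

$$
(\mathcal J\boldsymbol u+\eta)_{ij}=\varphi_{ij}(u_i)-\varphi_{ji}(u_j),\qquad
(\bar{\mathcal J}\boldsymbol u+\bar\eta)_{ij}=\varphi_{ij}(u_i)+\varphi_{ji}(u_j).
$$

We take $\mathcal J\ne0$, since otherwise the agents are uncoupled and the first iterate is optimal.

### Update Procedures

Fix $\rho>0$, set $q^0=0$, and let $\boldsymbol u^0$ be arbitrary. The choice in [1] is $\boldsymbol u^0=\operatorname{argmin}\mathbb F$. With $c^k=\frac12(\bar{\mathcal J}\boldsymbol u^k+\bar\eta)$, SOD-MPC [1, eqs. (26), (30)] computes

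$$
\begin{aligned}
u_i^{k+1}&=\underset{u_i}{\operatorname{argmin}}\ \mathbb F_i(u_i)+\sum_{j\in\mathcal N_i}\Big(q_{ij}^{k\mathsf T}\varphi_{ij}(u_i)+\rho\|\varphi_{ij}(u_i)-c_{ij}^k\|^2\Big),\\
q^{k+1}&=q^k+\rho(\mathcal J\boldsymbol u^{k+1}+\eta).
\end{aligned} \tag{4}
$$

Let $D_{ij}$ be the Jacobian of $\varphi_{ij}$. Since $q_{ij}^k+2\rho\varphi_{ij}(u_i^{k+1})=q_{ij}^{k+1}+2\rho c_{ij}^{k+1}$, the optimality condition of agent $i$ is

$$
\nabla\mathbb F_i(u_i^{k+1})+\sum_{j\in\mathcal N_i}D_{ij}^{\mathsf T}\big(q_{ij}^{k+1}+2\rho(c_{ij}^{k+1}-c_{ij}^k)\big)=0 .
$$

Because $q_{ji}^k=-q_{ij}^k$ and $c_{ji}^k=c_{ij}^k$ for all $k$, these conditions stack to

$$
\nabla\mathbb F(\boldsymbol u^{k+1})+\tfrac12\mathcal J^{\mathsf T}q^{k+1}+\rho\bar{\mathcal J}^{\mathsf T}(c^{k+1}-c^k)=0. \tag{5}
$$

Problem (3) has a unique solution $\boldsymbol u^\star$, and $\nabla\mathbb F(\boldsymbol u^\star)$ is orthogonal to the kernel of $\mathcal J$. Hence there is a unique $q^\star\in\operatorname{ran}\mathcal J$ with

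$$
\nabla\mathbb F(\boldsymbol u^\star)+\tfrac12\mathcal J^{\mathsf T}q^\star=0. \tag{6}
$$

Following [1], put $c^\star=\frac12(\bar{\mathcal J}\boldsymbol u^\star+\bar\eta)$, $z^k=(q^k,c^k)$, $z^\star=(q^\star,c^\star)$, and $W=\operatorname{diag}\big(\frac1{4\rho}I,\ \rho I\big)$.

## V. Convergence Analysis

### A. Linear Convergence of the Control Inputs

We absorb $\rho$ into the notation by setting

$$
A=\sqrt{\tfrac\rho2}\,\mathcal J,\qquad B=\sqrt{\tfrac\rho2}\,\bar{\mathcal J},\qquad
a^k=\frac{q^k-q^\star}{\sqrt{2\rho}},\qquad b^k=\sqrt{2\rho}\,(c^k-c^\star).
$$

Then $\|a^k\|^2+\|b^k\|^2=2\|z^k-z^\star\|_W^2$. With $e^k=\boldsymbol u^k-\boldsymbol u^\star$, equations (4)–(6) become

$$
\begin{gathered}
a^{k+1}=a^k+Ae^{k+1},\qquad b^k=Be^k,\\
\nabla\mathbb F(\boldsymbol u^{k+1})-\nabla\mathbb F(\boldsymbol u^\star)+A^{\mathsf T}a^{k+1}+B^{\mathsf T}(b^{k+1}-b^k)=0 .
\end{gathered} \tag{7}
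$$

Since $a^0\in\operatorname{ran}A$, every $(a^k,b^k)$ lies in $\mathcal X=\operatorname{ran}A\times\operatorname{ran}B$. The only nonlinear term in (7) is handled by the mean value theorem.

**Lemma 1** (Mean-Value Matrix)**.** *For $f\in\mathcal F(m_f,L_f)$ and any $x,y$, there is a symmetric $H$ with $m_fI\preceq H\preceq L_fI$ and $\nabla f(x)-\nabla f(y)=H(x-y)$.*

*Proof.* See Appendix A. □

For a symmetric positive definite $H$, define

$$
S(H)=M(H+M^{\mathsf T}M)^{-1}M^{\mathsf T}-P,\qquad
M=\begin{bmatrix}A\\B\end{bmatrix},\quad P=\begin{bmatrix}I&0\\0&0\end{bmatrix}. \tag{8}
$$

This matrix is symmetric and maps $\mathcal X$ into itself. For $s=(a,b)$, its quadratic form is

$$
s^{\mathsf T}S(H)s=\|b\|^2-\min_v\big\{v^{\mathsf T}Hv+\|Mv-s\|^2\big\}, \tag{9}
$$

because the minimum equals $\|s\|^2-s^{\mathsf T}M(H+M^{\mathsf T}M)^{-1}M^{\mathsf T}s$.

**Lemma 2** (Uniform Contraction)**.** *If $m_fI\preceq H\preceq L_fI$, then*

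$$
\|S(H)\|_{\mathcal X}\le\theta:=\max\big\{\|S(m_fI)\|_{\mathcal X},\ \|S(L_fI)\|_{\mathcal X}\big\}<1. \tag{10}
$$

*Proof.* Appendix B reads this from (9). □

**Theorem 1** (R-linear Convergence of $\{\boldsymbol u^k\}$)**.** *Under Assumption 1, for every $\rho>0$, every $\boldsymbol u^0$, and every $k\ge0$, the iterates (4) satisfy*

$$
\|z^{k+1}-z^\star\|_W\le\theta\,\|z^k-z^\star\|_W,\qquad
\|\boldsymbol u^{k+1}-\boldsymbol u^\star\|^2\le\frac1{2m_f}\|z^k-z^\star\|_W^2, \tag{11}
$$

*with $\theta<1$ given by (10). Hence $\{z^k\}$ converges Q-linearly to $z^\star$, and $\{\boldsymbol u^k\}$ converges R-linearly to $\boldsymbol u^\star$.*

*Proof.* Let $e=e^{k+1}$, and reverse the sign of the dual error by setting $s=(-a^k,b^k)\in\mathcal X$. By Lemma 1, the difference of gradients in (7) equals $He$ for a symmetric $H$ with $m_fI\preceq H\preceq L_fI$. The last equation of (7) then reads $He=M^{\mathsf T}(s-Me)$, so $e=(H+M^{\mathsf T}M)^{-1}M^{\mathsf T}s$. Therefore

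$$
(a^{k+1},b^{k+1})=Me-Ps=S(H)\,s, \tag{12}
$$

and Lemma 2 gives the first inequality. The second follows from

$$
m_f\|e\|^2\le e^{\mathsf T}He=(Me)^{\mathsf T}(s-Me)\le\tfrac14\|s\|^2=\tfrac12\|z^k-z^\star\|_W^2 .\qquad\square
$$

**Remark 1.** *Theorem 1 contains [1, Thm. 3], which has $1/m_f$ in place of $1/(2m_f)$. The norm on the control inputs is Euclidean, as in [1, eq. (37)]. The subscript $W$ on the left of [1, eq. (36)] is a misprint, since $W$ acts on $z$.*

### B. The Contraction Factor

The factor $\theta$ depends only on $\mathcal J,\bar{\mathcal J},\rho,m_f,L_f$, and it is computed from the eigenvalues of two symmetric matrices. No smaller one-step factor depending only on these data is valid for all initial control inputs.

**Proposition 1** (Sharpness)**.** *Fix $\rho$, $m_f$, $L_f$, and feasible affine coupling constraints. There are quadratic objectives satisfying Assumption 1 and initial control inputs $\boldsymbol u^0$ such that $z^0\ne z^\star$ and $\|z^1-z^\star\|_W=\theta\|z^0-z^\star\|_W$.*

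*Proof.* See Appendix C. □

This statement concerns a single step in the $W$-norm. The asymptotic rate can be smaller than $\theta$.

**Proposition 2** (Closed-Form Rate)**.** *The factor in (10) satisfies $\theta^2\le1/(1+\ell_\star)$, where*

$$
\ell_\star=\min\left\{\frac{4m_f}{\rho\,\sigma_{\max}^2(\bar{\mathcal J})},\ \frac{\rho\,\sigma_{\min}^2(\mathcal J)}{L_f+\rho\,\sigma_{\max}^2(\bar{\mathcal J})}\right\}. \tag{13}
$$

*Moreover, $\ell_\star\ge\ell$ for every $\mu>1$, where*

$$
\ell=\min\left\{\frac{4m_f\rho(\mu-1)\sigma_{\min}^2(\mathcal J)}{\rho^2(\mu-1)\sigma_{\max}^2(\bar{\mathcal J})\sigma_{\min}^2(\mathcal J)+4\mu L_f^2},\ \frac{\sigma_{\min}^2(\mathcal J)}{\mu\,\sigma_{\max}^2(\bar{\mathcal J})}\right\}. \tag{14}
$$

*Proof.* See Appendix D. □

**Remark 2** (The Printed Constant)**.** *The constant in [1, Lemma 2] is (14) with $\sigma_{\min}(\bar{\mathcal J})$ in place of $\sigma_{\max}(\bar{\mathcal J})$ in the second entry. That singular value enters in [1, eq. (81)], in a term with a negative coefficient, where the largest singular value is needed. Appendix E shows that the printed bound can fail. The corrected expression (14) agrees with [2, eq. (14)] after replacing $\mu$ by $\mu/(\mu-1)$. The statement of [1, Thm. 3] does not involve this constant.*

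## VI. Conclusion

For smooth, strongly convex objectives with feasible affine coupling and no local constraints, an iteration of SOD-MPC acts on the error as a sign change followed by a symmetric contraction. This proves the linear convergence theorem of Shorinwa and Schwager without a descent inequality or an error bound. Since the contraction is monotone in the curvature, the worst one-step factor is attained by a quadratic objective with Hessian $m_fI$ or $L_fI$.

## VII. Appendix

### A. Proof of Lemma 1

If $f$ is twice continuously differentiable, (1) gives $m_fI\preceq\nabla^2f\preceq L_fI$, and we take $H=\int_0^1\nabla^2f(y+t(x-y))\,dt$.

In general, convolve $f$ with a smooth probability density supported in the ball of radius $\varepsilon$ about the origin. The result $f_\varepsilon$ is smooth and still satisfies (1), so it has such a matrix $H_\varepsilon$. These matrices lie in a compact set, and $\nabla f_\varepsilon\to\nabla f$ as $\varepsilon\to0$. Any limit point of $H_\varepsilon$ serves as $H$. □

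### B. Proof of Lemma 2

Let $H$ be positive definite, let $s=(a,b)\in\mathcal X$ be a unit vector, and let $\gamma$ be the minimum in (9). Then $\gamma>0$, since the two terms cannot vanish together. Also $\gamma\le1$, by taking $v=0$.

If $b=0$, then $0\ne a\in\operatorname{ran}A$, so $M^{\mathsf T}s=A^{\mathsf T}a\ne0$. In that case $v=0$ is not a stationary point, and $\gamma<1$. Thus $-1<\|b\|^2-\gamma<1$ in all cases. By (2), $\|S(H)\|_{\mathcal X}<1$, and in particular $\theta<1$.

The minimum in (9) is non-decreasing in $H$. Hence, for $m_fI\preceq H\preceq L_fI$,

$$
-\theta\le s^{\mathsf T}S(L_fI)s\le s^{\mathsf T}S(H)s\le s^{\mathsf T}S(m_fI)s\le\theta, \tag{15}
$$

and (2) gives (10). □

### C. Proof of Proposition 1

Choose $h\in\{m_f,L_f\}$ and a unit vector $s=(-a,Bw)\in\mathcal X$ with $\|S(hI)s\|=\theta$. For a feasible point $\hat{\boldsymbol u}$, take the separable objective

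$$
\mathbb F(\boldsymbol u)=\tfrac h2\|\boldsymbol u-\hat{\boldsymbol u}\|^2+a^{\mathsf T}A\boldsymbol u
$$

and $\boldsymbol u^0=\hat{\boldsymbol u}+w$. Then $\boldsymbol u^\star=\hat{\boldsymbol u}$ and $q^\star=-\sqrt{2\rho}\,a$, so $(-a^0,b^0)=s$. Equation (12) holds at $k=0$ with $H=hI$, which gives the equality. □

### D. Proof of Proposition 2

Put $\alpha=\sigma_{\min}(A)$ and $\beta=\sigma_{\max}(B)$, so that

$$
\ell_\star=\min\Big\{\frac{2m_f}{\beta^2},\ \frac{\alpha^2}{\beta^2+L_f/2}\Big\}.
$$

Let $t=\sqrt{1+\ell_\star}$ and $\tau=t-1$. Since $\tau(1+t)=\ell_\star$ and $\tau\le\ell_\star/2$,

$$
\tau\beta^2\le m_f,\qquad \tau\big(L_f+(1+t)\beta^2\big)\le\alpha^2. \tag{16}
$$

Let $s=(a,b)\in\mathcal X$ be a unit vector. For $H=m_fI$, the first inequality of (16) shows that the expression minimized in (9) is at least

$$
\tau\|Bv\|^2+\|Bv-b\|^2\ge\tfrac\tau t\|b\|^2 .
$$

Hence $s^{\mathsf T}S(m_fI)s\le1/t$.

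For $H=L_fI$, let $v$ be the least-norm solution of $Av=\frac\tau ta$, so that $\alpha\|v\|\le\frac\tau t\|a\|$. Use $\|Bv-b\|^2\le(1+t)\|Bv\|^2+(1+\frac1t)\|b\|^2$ and the second inequality of (16). The minimum in (9) is then at most

$$
\big(L_f+(1+t)\beta^2\big)\|v\|^2+\frac{\|a\|^2}{t^2}+\Big(1+\frac1t\Big)\|b\|^2
\le\frac{\tau+1}{t^2}\|a\|^2+\Big(1+\frac1t\Big)\|b\|^2=\|b\|^2+\frac1t .
$$

Hence $s^{\mathsf T}S(L_fI)s\ge-1/t$. By the ordering in (15), both quadratic forms lie in $[-1/t,1/t]$, so $\theta\le1/t$.

It remains to compare the constants. The first entry of (14) gives $\ell\le2m_f/\beta^2$. Since $m_f\le L_f$, it also gives $\ell L_f/2\le(1-1/\mu)\alpha^2$. The second entry gives $\ell\beta^2\le\alpha^2/\mu$. Adding the last two inequalities yields $\ell(\beta^2+L_f/2)\le\alpha^2$, so $\ell\le\ell_\star$. □

### E. Example for Remark 2

Let $\varepsilon=1/100$, $\rho=1/2$, and $\mu=2$. Take two agents with scalar inputs and

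$$
\mathbb F_i(u_i)=\tfrac\varepsilon2(u_i-1)^2,\qquad
\varphi_{12}(u_1)=(u_1,\varepsilon u_1),\qquad \varphi_{21}(u_2)=(u_2,-\varepsilon u_2).
$$

We use $L_f=\varepsilon$ and $m_f=\varepsilon/2$, which is admissible under both (1) and [1, Def. 3]. Both $\mathcal J$ and $\bar{\mathcal J}$ have singular values $2$ and $2\varepsilon$. The printed constant is therefore $\min\{\varepsilon/3,1/2\}=1/300$, which would bound the ratio of successive squared errors by $300/301$.

Here $\boldsymbol u^\star=0$, and the initialization of [1] is $\boldsymbol u^0=w=(1,1)$. We have $A^{\mathsf T}Aw=\varepsilon^2w$, $B^{\mathsf T}Bw=w$, and $a^0=-Aw/\varepsilon$. By (7), $\boldsymbol u^k=x_kw$ and $a^k=y_kAw/\varepsilon$, where $(x_0,y_0)=(1,-1)$ and

$$
x_{k+1}=\frac{x_k-\varepsilon y_k}{1+\varepsilon+\varepsilon^2},\qquad y_{k+1}=y_k+\varepsilon x_{k+1},\qquad
\|z^k-z^\star\|_W^2=x_k^2+y_k^2 .
$$

The characteristic equation $(1+\varepsilon+\varepsilon^2)\lambda^2-(2+\varepsilon)\lambda+1=0$ has discriminant $-3\varepsilon^2<0$. Hence $x_k$ oscillates, and $x_k>0\ge x_{k+1}$ for infinitely many $k$. For each such $k$, we have $0<x_k\le\varepsilon y_k$ and $y_{k+1}\ge(1-\varepsilon^2)y_k$. Therefore

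$$
\frac{\|z^{k+1}-z^\star\|_W^2}{\|z^k-z^\star\|_W^2}\ge\frac{(1-\varepsilon^2)^2}{1+\varepsilon^2}\ge1-3\varepsilon^2=0.9997>\frac{300}{301}.\qquad\square
$$
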